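# Hadamard-Wasserstein Meets List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hadamard-Wasserstein problem of Bonet et al. (2021) is a coordinatewise analogue of the inner-product Gromov-Wasserstein problem, and it is also a non-convex quadratic program. We ask whether it can be solved globally in high dimension. If one of two $n$-point measures has coordinate kurtosis at most $\kappa$, we compute a coupling within a factor $1+\varepsilon$ of the optimum in time $n^{O(\kappa/\varepsilon^2)}$ times a fixed polynomial in the input size, whatever the dimension. Under Gap-ETH, the exponent $\kappa/\varepsilon^2$ is optimal jointly in both parameters. Without a bound on $\kappa$, every constant factor is NP-hard. The main tool is a dimension-free packing bound for nearly optimal couplings. It also gives an approximation scheme for Gromov-Wasserstein itself, under conditions on the principal components.

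## 1 Introduction

The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares two distributions through their internal geometry, at the cost of a quadratic optimization over couplings. While studying subspace detours for GW, Bonet et al. (2021) introduced a separable variant, the Hadamard-Wasserstein problem $\mathcal{HW}$. They solve it by conditional gradient, which reaches a stationary point, and they count its reduced invariance among its drawbacks. Does this reduced invariance make the global optimum accessible? The invariances that remain are the $2^d$ coordinate reflections, so enumerating them is not an answer.

To our knowledge, existing global guarantees for quadratic transport need a low dimension or have an additive error. Ryner et al. (2023) give a cutting-plane method for low-dimensional GW. Soubrier et al. (2026) obtain an additive approximation scheme for a family of multilinear GW costs in fixed dimension. Grohe et al. (2018) match positive semidefinite matrices of bounded rank exactly when one of them has boundedly many distinct rows. Arora et al. (2002) give additive approximations for dense quadratic assignment. For the related problem of scalar regression without correspondence, Hsu et al. (2017) achieve relative error in time $(n/\varepsilon)^{O(d)}$. Relative error matters because, for similar shapes, the optimal value is a tiny difference of large terms.

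In this work, we determine the complexity of approximating $\mathcal{HW}$ with relative error. It is $n^{\Theta(\kappa/\varepsilon^2)}$, the lower bound being conditional on Gap-ETH. Nothing is assumed about the ambient dimension, the intrinsic dimension or the rank of the data. The reason is structural: the cross-moments of all couplings of cost at most $D$ fit in $n^{O(\kappa)}$ balls of radius $O(\sqrt D)$, however small $D$ is. A coarse-to-fine search can therefore follow all of them at once. We then extend the upper bound to GW and to its subspace-constrained version.

## 2 Background

In this section, we recall the transport problems, the algorithmic ideas that we borrow, and the hardness statements that we use.

### 2.1 Quadratic transport problems

Throughout, $\mu$ and $\nu$ are probability measures with at most $n\ge2$ atoms each, and $\Pi(\mu,\nu)$ is the polytope of their couplings. We write $(X,Y)$ for a pair whose law is the coupling at hand, and $|\cdot|$ for the Euclidean or Frobenius norm.

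**Gromov-Wasserstein.** For $\mu$ on $\mathbb R^p$ and $\nu$ on $\mathbb R^q$, the inner-product and squared-distance objectives are
$$
\mathcal D(\gamma)=\iint(\langle x,x'\rangle-\langle y,y'\rangle)^2\,d\gamma\,d\gamma,\qquad
\mathcal G(\gamma)=\iint(|x-x'|^2-|y-y'|^2)^2\,d\gamma\,d\gamma .
$$
The problem $GW_{E,F}$ of Bonet et al. (2021) minimizes them over the polytope $\Pi_{E,F}(\mu,\nu)$ of couplings with a prescribed projection on a pair of subspaces.

**Hadamard-Wasserstein.** For $\mu,\nu$ on $\mathbb R^d$, with $\odot$ the entrywise product, let
$$
\mathcal E(\gamma)=\iint|x\odot x'-y\odot y'|^2\,d\gamma\,d\gamma,\qquad
\mathcal{HW}^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\mathcal E(\gamma).
$$
Set $\sigma_k=\mathbb EX_k^2$, $\lambda_k=\mathbb EY_k^2$ and $m_k(\gamma)=\mathbb EX_kY_k$. Expanding the square gives
$$
\mathcal E(\gamma)=\sum_{k=1}^d\big(\sigma_k^2+\lambda_k^2-2m_k(\gamma)^2\big).\tag{1}
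$$
Thus $\mathcal E$ is concave and attains its minimum at a vertex. Coordinates with $\sigma_k\lambda_k=0$ add a nonnegative constant, and we discard them. The *kurtosis* of $\mu$ is
$$
\kappa(\mu)=\max_k\ \mathbb EX_k^4/\sigma_k^2\ \ge1 .
$$

By (1), $\gamma\mapsto\mathcal E(\gamma)+2|a-m(\gamma)|^2$ is affine for every $a\in\mathbb R^d$. This is the usual linearization of Euclidean GW problems (Vayer, 2020). It reduces our task to guessing $m(\gamma^*)$ for an optimal $\gamma^*$.

### 2.2 Sampling and list decoding

**Sampling.** Guessing a mean by enumerating all small samples is classical (Inaba et al., 1994; Li et al., 2002). So is the truncation of heavy tails (see e.g. Bubeck et al., 2013). For data in $\{\pm1\}^d$, sampling alone already gives a relative-error scheme, since the total variance of $X\odot Y$ is then $\mathcal E(\gamma)/2$. In general this variance can be large while $\mathcal E(\gamma)=0$.

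**List decoding.** A branching search is efficient if only a few candidates survive a test at each level, as in Kushilevitz and Mansour (1993). For exact constraints, such counts follow from Shearer's inequality (Chung et al., 1986) or from discrete Brascamp-Lieb inequalities (Brakensiek et al., 2025). For noisy scalar regression, Karmalkar et al. (2019) derive them from anti-concentration. We will need a count that tolerates Euclidean noise in every observation and assumes only fourth moments.

### 2.3 Hardness and model of computation

The Gap Exponential Time Hypothesis, or *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017), is used in the following form. There are $\eta,c>0$ such that no algorithm distinguishes, in time $O(2^{cM})$, a satisfiable 3-CNF formula with $M$ clauses from one in which every assignment violates at least $\eta M$ clauses.

We also use a theorem of Håstad (2001). Consider $M$ linear equations modulo 2, with three variables each. For every $\beta\in(0,1/4)$, it is NP-hard to distinguish whether the least number of violated equations is at most $\beta M$ or at least $(1/2-\beta)M$.

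*Time* refers to the Turing model, with rational input of bit length $N$. An *operation* is an arithmetic operation, comparison or square root on real numbers, or the solution of one linear program over couplings.

## 3 Global approximation of $\mathcal{HW}$

In this section, we first rewrite $\mathcal{HW}$ as a regression problem and bound the number of its approximate solutions. We then derive the algorithms and the matching lower bound.

### 3.1 Motivations

**Definition 1.** A *$\kappa$-regular model*, with $\kappa\ge1$, consists of responses $\zeta:\operatorname{supp}\nu\to\mathbb R^q$ and features $\xi^j:\operatorname{supp}\mu\to\mathbb R^{r_j}$, $1\le j\le q$, such that for all $j$ and all unit vectors $u\in\mathbb R^{r_j}$,
$$
\mathbb E\langle u,\xi^j(X)\rangle^2=1,\qquad
\mathbb E\big[|\xi^j(X)|^2\langle u,\xi^j(X)\rangle^2\big]\le\kappa .\tag{2}
$$
We allow $r_j=0$. A *parameter* is a vector $a=(a_j)_j\in\prod_j\mathbb R^{r_j}$. It defines a map $a(x)=(\langle a_j,\xi^j(x)\rangle)_j$, and $\mathbb E|a(X)|^2=|a|^2$.

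For a coupling $\gamma$, the least-squares parameter $b=b(\gamma)$ and its residual are
$$
b_j=\mathbb E[\zeta_j(Y)\xi^j(X)],\qquad \rho(\gamma)=\mathbb E|\zeta(Y)-b(X)|^2 .
$$
For every parameter $a$, orthogonality gives
$$
\mathbb E|\zeta(Y)-a(X)|^2=\rho(\gamma)+|a-b(\gamma)|^2 .\tag{3}
$$
Let $T(a)$ be the minimum of (3) over $\gamma$, which is an ordinary optimal transport cost. Let also $W=\mathbb E|\zeta(Y)|^2$.

For $\mathcal{HW}$, take $\xi^k(x)=x_k/\sqrt{\sigma_k}$ and $\zeta_k(y)=\sqrt{\sigma_k}\,y_k$. This model is $\kappa(\mu)$-regular, and
$$
b(\gamma)=m(\gamma),\qquad \mathcal E(\gamma)=\sum_k(\sigma_k-\lambda_k)^2+2\rho(\gamma).\tag{4}
$$
We must therefore locate $b(\gamma^*)$ up to a squared error of $\varepsilon\rho(\gamma^*)$, which may be exponentially smaller than $W$.

Sampling reduces the error by a constant factor. For $\omega=(x_i,y_i)_{i\le\ell}$ in $\Omega_\ell=(\operatorname{supp}\mu\times\operatorname{supp}\nu)^\ell$, set
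$$
\Phi(a,\omega)_j=a_j+\frac1\ell\sum_{i=1}^\ell\big(\zeta_j(y_i)-\langle a_j,\xi^j(x_i)\rangle\big)\,\xi^j(x_i)\,\mathbf 1\{|\xi^j(x_i)|^4\le\kappa\ell\}.
$$

**Proposition 1.** For every parameter $a$, coupling $\gamma$ and $\ell\ge1$, some $\omega\in\Omega_\ell$ satisfies
$$
|\Phi(a,\omega)-b(\gamma)|^2\le2\sqrt{\kappa/\ell}\,\big(\rho(\gamma)+|a-b(\gamma)|^2\big).
$$

*Proof.* See Appendix A.1. ∎

Iterating this step over all samples would put $\log(W/\rho(\gamma^*))$ in the exponent of $n$. We need to discard almost all candidates between two iterations.

### 3.2 Properties of nearly optimal couplings

The following bound is the core of the paper. It depends neither on the dimension nor on the ratio $W/\Delta$.

**Theorem 1.** Consider a $\kappa$-regular model, $\Delta\ge0$ and $R>4$. Let $S$ be a set of parameters such that $T(a)\le\Delta$ for all $a\in S$, and $|a-a'|^2>R\Delta$ for all distinct $a,a'\in S$. Then
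$$
|S|\le4\,n^{\kappa/(1-4/R)^2}.
$$

*Proof.* See Appendix A.2. ∎

For example, take $R=8$ and a maximal separated subset of $\{m(\gamma):\mathcal E(\gamma)\le D\}$. Since $T(m(\gamma))\le\rho(\gamma)\le D/2$, this whole set is covered by $4n^{4\kappa(\mu)}$ balls of radius $2\sqrt D$.

Alternating Proposition 1 with a pruning step produces a single list that serves all couplings at once.

**Theorem 2.** Consider a $\kappa$-regular model and $\theta,\delta\in(0,1]$. One can compute a list $\mathcal L$ of $n^{O(\kappa/\theta^2)}\log(2/\delta)$ parameters such that
$$
\forall\gamma\in\Pi(\mu,\nu),\quad\min_{a\in\mathcal L}|a-b(\gamma)|^2\le\theta\max\{\rho(\gamma),\delta W\}.
$$
This takes $n^{O(\kappa/\theta^2)}(q+\sum_jr_j)^{O(1)}\log(2/\delta)$ operations.

*Proof.* See Appendix A.3. ∎

### 3.3 Approximation schemes

We now state the main algorithmic result. Only one of the two measures needs a small kurtosis.

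**Theorem 3.** Let $\kappa=\min\{\kappa(\mu),\kappa(\nu)\}$ and $\varepsilon\in(0,1]$. A deterministic algorithm finds $\gamma\in\Pi(\mu,\nu)$ with
$$
\mathcal E(\gamma)\le(1+\varepsilon)\,\mathcal{HW}^2(\mu,\nu)
$$
in time $n^{O(\kappa/\varepsilon^2)}N^{O(1)}$. The implied constants are absolute.

The same list handles the Wasserstein distance up to reflections. For $s\in\{\pm1\}^d$, let $s\mu$ be the law of $s\odot X$.

**Proposition 2.** For $\varepsilon,\delta\in(0,1]$, one can find $s$ with
$$
W_2(s\mu,\nu)\le(1+\varepsilon)\min_{s'}W_2(s'\mu,\nu)+\delta\,(\mathbb E|Y|^2)^{1/2}
$$
in $n^{O(\kappa(\mu)/\varepsilon^4)}d^{O(1)}\log(2/\delta)$ operations.

The GW costs are not separable. However, a good coupling can hardly correlate principal components whose variances are very different. In principal axes, the problem is therefore close to a banded version of $\mathcal{HW}$.

**Theorem 4.** Let $\mu$ on $\mathbb R^p$ and $\nu$ on $\mathbb R^q$ be given in principal axes, so that $\Sigma=\mathbb EXX^T$ and $\Lambda=\mathbb EYY^T$ are diagonal and positive definite. Assume that $\kappa(\mu),\kappa(\nu)\le\kappa$, and that each matrix has at most $r$ eigenvalues, counted with multiplicity, in every interval $[t,2t]$. Let $\mathcal F=\mathcal D$, or let $\mathcal F=\mathcal G$ with both measures centered.

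For every nonempty polytope $\mathcal C\subset\Pi(\mu,\nu)$ and all $\varepsilon,\delta\in(0,1]$, one can find $\gamma\in\mathcal C$ with
$$
\mathcal F(\gamma)\le(1+\varepsilon)\min_{\mathcal C}\mathcal F+\delta\,(|\Sigma|^2+|\Lambda|^2)
$$
in $n^{O(\kappa r^2\log^2(2/\varepsilon)/\varepsilon^2)}(p+q)^{O(1)}\log^2(2/\delta)$ operations.

The proofs of these three statements are in Appendix B.

The choice $\mathcal C=\Pi_{E,F}(\mu,\nu)$ covers $GW_{E,F}$. The additive term can be made exponentially small at polynomial cost. Truncating the spectrum would not achieve this, since it can leave of order $r\log(1/\delta)$ dimensions. Theorem 4 may be viewed as a noisy counterpart of isomorphism testing under bounded eigenvalue multiplicity (Babai et al., 1982).

### 3.4 A smaller exponent?

One may suspect that $\kappa/\varepsilon^2$ is an artifact of the truncation in $\Phi$. Under Gap-ETH, it is not.

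**Theorem 5.**

1. Assume Gap-ETH. There are $\alpha,\varepsilon_0>0$ such that, for all fixed $\kappa\ge3$ and $0<\varepsilon\le\varepsilon_0$, no algorithm approximates $\mathcal{HW}^2$ within a factor $1+\varepsilon$ in time $O(N^{\alpha\kappa/\varepsilon^2})$. This holds even when both measures have kurtosis at most $\kappa$.
2. Computing $\mathcal{HW}^2$ exactly is NP-hard when both measures have kurtosis at most $2$.
3. Without a bound on the kurtosis, approximating $\mathcal{HW}^2$ within any constant factor is NP-hard.

*Proof.* See Appendix C. ∎

The first construction also explains the exponent. A coordinate of kurtosis $\kappa$ can put a fraction $\varepsilon$ of its second moment on a set of mass about $\varepsilon^2/\kappa$. There is room for about $\kappa/\varepsilon^2$ disjoint sets of this kind, and each one can carry its own choice among about $n$ matchings.

## 4 Illustrations

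**Sharpness of Theorem 1.** Split $d=\kappa\ell$ coordinates into $\kappa$ blocks of size $\ell$. Let $\mu=\nu$ be uniform on the $n=\kappa2^\ell$ vectors that have entries $\pm1$ on one block and vanish elsewhere. The kurtosis is $\kappa$. Every reflection $s$ gives a coupling of cost zero with $m=s/\kappa$, so there are $(n/\kappa)^\kappa$ distinct such parameters. Theorem 1, with $\Delta=0$ and $R\to\infty$, gives $4n^\kappa$. Hence the constant in front of $\kappa$ is optimal in this limit.

**Comparison with inner-product GW.** On $\{\pm1\}^d$ we have $\kappa=1$, so Theorem 3 applies to every input. On the same inputs, any finite approximation ratio for $\min\mathcal D$ decides isomorphism of regular graphs. Indeed, given a $k$-regular graph with $d$ edges and $k\ge2$, represent a vertex $v$ by the vector $x_v$ equal to $-1$ on its edges and to $1$ elsewhere. For $u\ne v$, we get $\langle x_u,x_v\rangle=d-4k+4\cdot\mathbf 1\{u\sim v\}$. With uniform weights, the concave function $\mathcal D$ is minimized at a permutation, so its minimum vanishes exactly for isomorphic graphs.

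**Spectral coordinates.** Bonet et al. (2021) register meshes through one Laplacian eigenvector. With $d$ unit eigenvectors $\phi_k$ and uniform weights, there are $2^d$ sign ambiguities, and $\kappa=\max_kn\sum_v\phi_k(v)^4$ measures how localized the eigenvectors are. Theorem 3 and Proposition 2 avoid the search over signs whenever this quantity is bounded. The kurtosis is unchanged by rescaling coordinates, so heat-kernel weights, or the degenerate weights of their cost $\mathcal{HW}_t$, do not affect the exponent.

## 5 Discussion

We showed that the separability of $\mathcal{HW}$ has a computational benefit. Its global approximation is governed by the kurtosis and not by the dimension, and under Gap-ETH the exponent is $\Theta(\kappa/\varepsilon^2)$.

These are complexity results. The constants in our exponents are large, and we do not propose the algorithm as a practical replacement for conditional gradient. It does suggest a beam search in which candidates are merged at a radius tied to their current cost.

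For GW we have only an upper bound. It is stated in real arithmetic and retains the additive term in $\delta$. We do not know the best dependence on $r$, nor whether a kurtosis bound on one measure would be enough.

## A List decoding

### A.1 Proof of Proposition 1

Draw $\omega$ from $\gamma^{\otimes\ell}$. Fix $j$, and put $\tau=\sqrt{\kappa\ell}$, $\xi=\xi^j(X)$ and $e=\zeta_j(Y)-\langle a_j,\xi\rangle$. Then $b_j-a_j=\mathbb E[e\xi]$.

The vector $\Phi(a,\omega)_j-a_j$ is an average of $\ell$ independent copies of $e\xi\mathbf 1\{|\xi|^2\le\tau\}$. Its total variance is therefore at most $\tau\,\mathbb Ee^2/\ell$.

For the bias, Cauchy-Schwarz and (2) give, for every unit vector $u$,
$$
\big(\mathbb E[e\langle u,\xi\rangle\mathbf 1\{|\xi|^2>\tau\}]\big)^2
\le\mathbb Ee^2\cdot\frac{\mathbb E[|\xi|^2\langle u,\xi\rangle^2]}{\tau}\le\frac\kappa\tau\,\mathbb Ee^2 .
$$
Thus
$$
\mathbb E|\Phi(a,\omega)_j-b_j|^2\le(\tau/\ell+\kappa/\tau)\,\mathbb Ee^2=2\sqrt{\kappa/\ell}\,\mathbb Ee^2 .
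$$
Sum over $j$ and use (3). Some $\omega$ does at least as well as the average. ∎

### A.2 Proof of Theorem 1

We view a matched pair $(X,Y)$ as a noisy message about the parameter. Part 2 uses the known relation between conditional variances and the Hessian of a difference of entropies (see Anantharam et al., 2013).

It suffices to treat finite nonempty $S$. For each $a\in S$, fix a coupling $\gamma_a$ attaining $T(a)$. Given a probability $P$ on $S$, draw $A\sim P$ and then $Z=(X,Y)\sim\gamma_A$. All the $\gamma_a$ have first marginal $\mu$, so $X$ is independent of $A$. Hence the mutual information satisfies
$$
I(P):=I(A;Z)=I(A;Y\mid X)\le\log n .\tag{5}
$$
Let $H$ denote the entropy, and set
$$
c=(1-4/R)^2/\kappa,\qquad F(P)=I(P)-cH(P).
$$
The function $F$ is continuous on the simplex. From now on, $P$ is a minimizer of $F$.

*Part 1: a variance inequality.* Suppose that $P(a)\le1/2$ for all $a$. Let $U=A-\mathbb EA$, $V=\mathbb E[U\mid Z]$ and $v=\mathbb E|U|^2$. An independent copy $A'$ differs from $A$ with probability at least $1/2$, so
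$$
v=\tfrac12\mathbb E|A-A'|^2>R\Delta/4 .\tag{6}
$$

Independence of $A$ and $X$ gives $\mathbb E|U(X)|^2=v$. Since $a(x)$ is linear in $a$ and $X$ is a function of $Z$, we have $V(X)=\mathbb E[U(X)\mid Z]$. The conditional expectation is the best predictor of $A(X)$ from $Z$, and $\zeta(Y)$ is another predictor. Therefore
$$
\mathbb E|U(X)-V(X)|^2=\mathbb E\big|A(X)-\mathbb E[A(X)\mid Z]\big|^2\le\mathbb E|A(X)-\zeta(Y)|^2\le\Delta .
$$
By orthogonality, $\mathbb E\langle U(X),V(X)\rangle=v-\mathbb E|U(X)-V(X)|^2\ge v-\Delta$.

On the other hand, Cauchy-Schwarz gives
$$
\mathbb E\langle U(X),V(X)\rangle=\sum_j\mathbb E\big\langle V_j,\ \langle U_j,\xi^j\rangle\,\xi^j\big\rangle
\le(\mathbb E|V|^2)^{1/2}\Big(\sum_j\mathbb E\big[|\xi^j|^2\langle U_j,\xi^j\rangle^2\big]\Big)^{1/2}.
$$
The last sum is at most $\kappa v$, by (2) and the independence of $U$ and $X$. Together with (6), this yields
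$$
\mathbb E|V|^2\ge\frac{(1-\Delta/v)^2}{\kappa}\,v>c\,\mathbb E|U|^2 .\tag{7}
$$

*Part 2: the minimizer has a heavy atom.* Keep the assumption of Part 1. By (7), some scalar coordinate $f(A)$ of $U$ satisfies $\mathbb E\bar f^2>c\,\mathbb Ef^2$, where $\bar f(Z)=\mathbb E[f(A)\mid Z]$.

Since $\mathbb Ef=0$, $P_t=(1+tf)P$ is a probability for small $|t|$. If $Q$ is the law of $Z$ under $P$, its law under $P_t$ is $Q_t=(1+t\bar f)Q$. Moreover,
$$
I(P_t)=H(Q_t)-\sum_aP_t(a)H(\gamma_a),
$$
and the last sum is affine in $t$. Consequently,
$$
\frac{d^2}{dt^2}F(P_t)\Big|_{t=0}=-\mathbb E\bar f^2+c\,\mathbb Ef^2<0 .
$$
This contradicts minimality. So $P(a)>1/2$ for some $a$.

*Part 3: conclusion.* If $P=\delta_a$, then $F(P)=0$. Otherwise, write $P=(1-t)\delta_a+tP'$ with $0<t<1/2$ and $P'(a)=0$. Then $H(P)\le\log2+tH(P')$. Also $I(P)\ge tI(P')$, because $I$ is concave and vanishes at $\delta_a$. Using minimality again,
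$$
F(P)\ge tF(P')-c\log2\ge tF(P)-c\log2 .
$$
In both cases, $\min F\ge-c\log4$. Evaluating $F$ at the uniform distribution and using (5), we obtain $\log n-c\log|S|\ge-c\log4$. That is, $|S|\le4n^{1/c}$. ∎

### A.3 Proof of Theorem 2

Set
$$
\Delta_t=2^{-t}W,\quad t_*=\lceil\log_2(1/\delta)\rceil,\quad
\ell_0=\lceil102^2\kappa\rceil,\quad\ell_1=\lceil102^2\kappa/\theta^2\rceil .
$$
Start from $\mathcal L_0=\{0\}$. For $t=1,\dots,t_*$, do the following.

1. Form all $\Phi(a,\omega)$ with $a\in\mathcal L_{t-1}$ and $\omega\in\Omega_{\ell_0}$.
2. Keep the candidates $a'$ with $T(a')\le2\Delta_t$.
3. Greedily select a maximal subset $\mathcal L_t$ of them whose pairwise squared distances exceed $16\Delta_t$.

Output $\mathcal L=\{\Phi(a,\omega):a\in\bigcup_t\mathcal L_t,\ \omega\in\Omega_{\ell_1}\}$.

Theorem 1, with $\Delta=2\Delta_t$ and $R=8$, gives $|\mathcal L_t|\le4n^{4\kappa}$. Since $|\Omega_\ell|\le n^{2\ell}$, the bounds on the size of $\mathcal L$ and on the number of operations follow.

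Fix $\gamma$, and write $b=b(\gamma)$ and $\rho=\rho(\gamma)$. We claim that
$$
\rho\le\Delta_t\ \Longrightarrow\ \min_{a\in\mathcal L_t}|a-b|^2\le25\Delta_t .\tag{8}
$$
For $t=0$, this holds because $\rho+|b|^2=W$. Now let $t\ge1$ and $\rho\le\Delta_t$. By induction, some $a\in\mathcal L_{t-1}$ has $\rho+|a-b|^2\le51\Delta_t$. Proposition 1 gives a candidate $a'$ with $|a'-b|^2\le\Delta_t$. By (3), $T(a')\le2\Delta_t$, so $a'$ survives step 2. By maximality, it lies within $4\sqrt{\Delta_t}$ of $\mathcal L_t$. This proves (8).

Finally, put $\rho^+=\max\{\rho,\delta W\}$, and take the largest $t\le t_*$ with $\rho\le\Delta_t$. Then $\Delta_t\le2\rho^+$, so (8) gives $a\in\mathcal L_t$ with $\rho+|a-b|^2\le51\rho^+$. Proposition 1 with $\ell_1$ samples gives an element of $\mathcal L$ at squared distance at most $\theta\rho^+$ from $b$. ∎

## B Approximation schemes

### B.1 Proof of Theorem 3

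By symmetry, assume $\kappa=\kappa(\mu)$. We may also assume that $1/\varepsilon$ is an integer.

Let $Q_0$ be a common denominator of the masses. By integrality of the transportation polytope, the entries of its vertices are multiples of $1/Q_0$. By (1), we can thus compute an integer $Q$, of bit length $N^{O(1)}$, such that $\mathcal E$ takes values in $Q^{-1}\mathbb Z$ at all vertices.

Apply Theorem 2 to the model in (4), with $\theta=\varepsilon/2$ and $\delta=1/(2Q(1+W))$. For each $a\in\mathcal L$, find a vertex $\gamma_a$ minimizing the affine function $\mathcal E(\gamma)+2|a-m(\gamma)|^2$. Return the $\gamma_a$ with the smallest value of $\mathcal E$.

Let $\gamma^*$ be an optimal vertex, and let $a\in\mathcal L$ be closest to $m(\gamma^*)$. Since $2\rho(\gamma^*)\le\mathcal E(\gamma^*)$,
$$
\mathcal E(\gamma_a)\le\mathcal E(\gamma^*)+2|a-m(\gamma^*)|^2
\le\Big(1+\frac\varepsilon2\Big)\mathcal E(\gamma^*)+\frac{\varepsilon}{2Q}.
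$$
If $\mathcal E(\gamma^*)\ge1/Q$, this proves the guarantee. Otherwise $\mathcal E(\gamma^*)=0$, and then $\mathcal E(\gamma_a)<1/Q$ forces $\mathcal E(\gamma_a)=0$.

It remains to check bit lengths. The whole computation is rational, because
$$
(\zeta_k-a_k\xi^k)\xi^k=x_ky_k-\frac{a_kx_k^2}{\sigma_k},\qquad
(\zeta_k-a_k\xi^k)^2=\frac{(\sigma_ky_k-a_kx_k)^2}{\sigma_k},
$$
and the truncation test reads $x_k^4\le\kappa\ell\sigma_k^2$. Each update is coordinatewise affine in $a$, with coefficients of bit length polynomial in $N$ and $\ell$. There are $N^{O(1)}$ rounds, so all bit lengths remain polynomial, and each linear program is solved in polynomial time. ∎

### B.2 Proof of Proposition 2

Take $\xi^k(x)=x_k/\sqrt{\sigma_k}$ and $\zeta(y)=y$. The reflection $s$ is the parameter $a^s=(s_k\sqrt{\sigma_k})_k$.

Let $(s^*,\gamma^*)$ be optimal, with distance $w$, and let $b=b(\gamma^*)$. By (3), $w^2=\rho(\gamma^*)+|a^{s^*}-b|^2$. Theorem 2, with parameters $\varepsilon^2/4$ and $\delta^2$, gives $a\in\mathcal L$ with $2|a-b|\le\varepsilon w+\delta\sqrt W$.

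Let $s$ be the sign vector of $a$, with ties broken arbitrarily. Then $|a^s-a|\le|a^{s^*}-a|$, so $|a^s-b|\le|a^{s^*}-b|+2|a-b|$. Using $\gamma^*$ in (3), we get $W_2(s\mu,\nu)\le w+2|a-b|$. It therefore suffices to try the sign vectors of all elements of $\mathcal L$. ∎

### B.3 Proof of Theorem 4

Write $\Sigma=\operatorname{diag}(\sigma_i)$, $\Lambda=\operatorname{diag}(\lambda_j)$, $M(\gamma)=\mathbb EXY^T$ and $C_{ij}=M_{ij}/\sqrt{\sigma_i\lambda_j}$. By Bessel's inequality, every row and every column of $C$ has norm at most $1$. Expanding the objective gives $\mathcal D=|\Sigma|^2+|\Lambda|^2-2|M|^2$, or equivalently
$$
\mathcal D=\sum_i\sigma_i^2\Big(1-\sum_jC_{ij}^2\Big)+\sum_j\lambda_j^2\Big(1-\sum_iC_{ij}^2\Big)+\sum_{i,j}(\sigma_i-\lambda_j)^2C_{ij}^2 .\tag{9}
$$
All three terms are nonnegative.

*Part 1: reduction to a band.* Let $\theta=\varepsilon/24$ and $G=\{(i,j):\theta\le\sigma_i/\lambda_j\le1/\theta\}$. Outside $G$, we have
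$$
\max(\sigma_i,\lambda_j)^2\le4(\sigma_i-\lambda_j)^2,\qquad\sigma_i\lambda_j\le\theta\max(\sigma_i,\lambda_j)^2 .
$$
Hence (9) gives
$$
\sum_{(i,j)\notin G}M_{ij}^2\le4\theta\,\mathcal D .\tag{10}
$$

*Part 2: two regressions.* Take the responses $\zeta_j(y)=\sqrt{\lambda_j}\,y_j$ and the features $\xi^j(x)=(x_i/\sqrt{\sigma_i})_{i:(i,j)\in G}$. Each $\xi^j$ has at most $r'=r\lceil2\log_2(1/\theta)\rceil$ entries. These are orthonormal in $L^2(\mu)$, and $\mathbb E|\xi^j|^4\le\kappa r'^2$. So the model is $\kappa r'^2$-regular.

In this model $W=|\Lambda|^2$ and $b_{ij}=\lambda_jC_{ij}$. By (9) and Part 1,
$$
\rho=\sum_j\lambda_j^2\Big(1-\sum_iC_{ij}^2\Big)+\sum_{(i,j)\notin G}\lambda_j^2C_{ij}^2\le4\mathcal D .
$$
Exchanging $\mu$ and $\nu$ gives a second model, with $W'=|\Sigma|^2$, $b'_{ij}=\sigma_iC_{ij}$ and $\rho'\le4\mathcal D$.

Let $\mathcal L$ and $\mathcal L'$ be the two lists given by Theorem 2. For $(a,a')\in\mathcal L\times\mathcal L'$, define
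$$
A_{ij}=\begin{cases}
\sqrt{\sigma_i/\lambda_j}\;a_{ij}&\text{if }(i,j)\in G\text{ and }\sigma_i\le\lambda_j,\\
\sqrt{\lambda_j/\sigma_i}\;a'_{ij}&\text{if }(i,j)\in G\text{ and }\sigma_i>\lambda_j,\\
0&\text{otherwise.}
\end{cases}
$$
The multipliers are at most $1$, and the pair $(b,b')$ would give $A=M$ on $G$. With (10), for every $\gamma$ one of these matrices satisfies
$$
|A-M(\gamma)|^2\le12\theta\,\mathcal D(\gamma)+\theta\delta\,(|\Sigma|^2+|\Lambda|^2).\tag{11}
$$

*Part 3: linearization.* For centered measures, put $u=|X|^2-|Y|^2$. Expanding the square, in which the mixed terms vanish by centering, gives
$$
\mathcal G=4\mathcal D+2\,\mathbb Eu^2+2(\mathbb Eu)^2 ,
$$
and $\mathbb Eu$ does not depend on $\gamma$. So in both cases $\mathcal F$ is $k\mathcal D$ plus a nonnegative affine function, with $k\in\{1,4\}$.

It follows that $\mathcal F(\gamma)+2k|A-M(\gamma)|^2$ is affine in $\gamma$. Minimize it over $\mathcal C$ for each $A$, and return the minimizer with the smallest $\mathcal F$. Applying (11) to an optimal $\gamma^*\in\mathcal C$, the returned value is at most
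$$
(1+24\theta)\,\mathcal F(\gamma^*)+8\theta\delta\,(|\Sigma|^2+|\Lambda|^2).
$$
This implies the guarantee. The number of operations follows from Theorem 2, with $\kappa r'^2$ in place of $\kappa$. ∎

## C Lower bounds

### C.1 Encoding the distance between two cosets

A *coset instance* consists of two partitions of $\{1,\dots,J\}$, whose parts we call *sites*. Each site $w$ carries a subgroup $A_w$ of $\{\pm1\}^w$ and a coset $B_w$ of $A_w$. Taking products over each partition gives two sets $B^0,B^1\subset\{\pm1\}^J$. Let $u^*$ be the Hamming distance between them.

Distribute the sites among $g\ge2$ *batches*, possibly empty, each containing sites of a single partition. For a batch $h$, let $A_h$ and $B_h$ be the products of its subgroups and of its cosets. We pad them with zeros to obtain subsets of $\{0,\pm1\}^J$. Write $2^\ell=\max_h|A_h|$.

Let $e_h\in\{\pm1\}^g$ have its only $+1$ in position $h$, and let $e_0=-\mathbf 1$. Choose $o\in\{0,1\}$ and a rational $L>0$, and put $\vartheta=L^2/g$. Let $K$ be the least positive integer with $K^4>g2^\ell\vartheta(1+\vartheta)J$. On $\mathbb R^{2J+g}$, define
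$$
\begin{aligned}
\mu&=\tfrac12\delta_{(o\mathbf 1,\,o\mathbf 1,\,Ke_0)}+\frac1{2g}\sum_{h=1}^g\operatorname{Unif}\{(Lx,\,Lx,\,Ke_h):x\in A_h\},\\
\nu&=\tfrac12\delta_{(o\mathbf 1,\,o\mathbf 1,\,Ke_0)}+\frac1{2g}\sum_{h=1}^g\operatorname{Unif}\{(Ly,\,-Ly,\,Ke_h):y\in B_h\}.
\end{aligned}
$$

**Proposition 3.** These measures have at most $1+g2^\ell$ atoms, and
$$
\mathcal{HW}^2(\mu,\nu)=4\vartheta\,(oJ+\vartheta u^*).\tag{12}
$$
If $o=1$, both have kurtosis at most $2+4\vartheta^2g$. If $o=L=1$, both have kurtosis at most $2$.

*Proof.* Each index $k\le J$ belongs to exactly two batches. Under either measure, each of the first $2J$ coordinates therefore has second moment $o/2+\vartheta$ and fourth moment $o/2+\vartheta^2g$. These two moments are equal when $L=1$. The last $g$ coordinates have kurtosis $1$. The kurtosis bounds follow.

Consider first a coupling that sends each batch to itself. It also fixes the common atom, and the last $g$ coordinates cost nothing. On batch $h$ we have $x\odot y\in B_h$. For $i=0,1$, let $t^i$ be the sum of the conditional means of $x\odot y$ over the batches of partition $i$. Then $t^i\in\operatorname{conv}B^i$.

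Put $z=t^0+t^1$. The two coordinates attached to an index $k$ have cross-moments $(o\pm\vartheta z_k)/2$. Since $o^2=o$, equation (1) gives
$$
\mathcal E=\sum_{k=1}^J\big[(o+2\vartheta)^2-o-\vartheta^2z_k^2\big]=4\vartheta oJ+\vartheta^2\big(4J-|t^0+t^1|^2\big).
$$
This expression is concave in $(t^0,t^1)$, so it is minimized on $B^0\times B^1$. There, the last parenthesis is four times the Hamming distance between $t^0$ and $t^1$. Every such pair is realized, by using the map $x\mapsto x\odot t^i$ on the batches of partition $i$. The best batch-preserving coupling thus has the value (12), which is at most $4\vartheta(1+\vartheta)J$.

Now consider a vertex of $\Pi(\mu,\nu)$ that sends mass $\beta>0$ out of some batch $h$. By integrality, $\beta\ge1/(2g2^\ell)$. Also $\beta\le1/(2g)\le1/4$. Coordinate $2J+h$ has cross-moment $K^2(1-4\beta)$, so it alone costs
$$
2K^4\big(1-(1-4\beta)^2\big)\ge8K^4\beta>4\vartheta(1+\vartheta)J .
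$$
Such a vertex is not optimal. As the minimum is attained at a vertex, (12) follows. ∎

### C.2 Proof of Theorem 5

*Part 1: encoding a formula.* Take a 3-CNF formula with $M$ clauses, repeating literals if needed so that each clause has three. Describe the literals of a clause by $f\in\{\pm1\}^3$, where $f_i=1$ means false.

Give each clause $19$ indices. Seven of them carry the products $\prod_{i\in S}f_i$ over nonempty $S\subset\{1,2,3\}$. The other twelve carry four copies of each $f_i$. As $f$ varies, these vectors form a subgroup of order $8$. This defines the sites of the first partition, with $B_w=A_w$.

In the second partition, one site contains all $7M$ product indices and has the coset $\{-\mathbf 1\}$. Each variable has one further site, which contains the copies belonging to its occurrences. Its coset consists of the two opposite vectors given by the two truth values.

Thus $B^1$ is indexed by the assignments. The product indices of a clause contribute $7$ to the distance if $f=(1,1,1)$, and $3$ otherwise. Each literal on which $f$ disagrees with the assignment contributes $4$ more. The least contribution of a clause is therefore $3$ if the assignment satisfies it, and $7$ if not. If $u$ is the least number of violated clauses, we get
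$$
J=19M,\qquad u^*=3M+4u .\tag{13}
$$

*Part 2: first statement.* Let $\eta,c$ be the constants of Gap-ETH. Set
$$
\vartheta_0=6\varepsilon/\eta,\qquad g=\big\lfloor(\kappa-2)/(16\vartheta_0^2)\big\rfloor .
$$
For $\varepsilon_0$ small enough, depending only on $\eta$ and $c$, we have $\vartheta_0\le1/2$ and $g\ge\max\{2,18/c\}$. Since $\kappa\ge3$, we also have $g\ge c_1\kappa/\varepsilon^2$, with $c_1=\eta^2/3456$.

Take $o=1$, and fix a rational $L$ with $\vartheta_0\le\vartheta\le2\vartheta_0$. By Proposition 3, both kurtoses are at most $\kappa$.

Give each partition at least $\lfloor g/2\rfloor\ge g/3$ batches. Spread the $M$ clause sites evenly, and likewise the at most $3M$ variable sites. Then $\ell\le9M/g+3$. For fixed $\kappa$ and $\varepsilon$, the instance has bit length $N\le2^{9M/g}M^{O(1)}$, and it can be written within a time bound of the same form.

By (12) and (13), a satisfiable formula gives $\mathcal{HW}^2=4\vartheta M(19+3\vartheta)$. If $u\ge\eta M$, the value is larger by a factor of at least
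$$
1+\frac{4\vartheta\eta}{19+3\vartheta}\ge1+\frac{4\vartheta_0\eta}{22}>1+\varepsilon .
$$
A $(1+\varepsilon)$-approximation thus distinguishes the two cases. With $\alpha=cc_1/18$, a running time of $O(N^{\alpha\kappa/\varepsilon^2})$ would do so in total time $2^{cM/2}M^{O(1)}$. This contradicts Gap-ETH.

*Part 3: second statement.* Use the same coset instance with one site per batch, and $o=L=1$. The construction has polynomial size and kurtosis at most $2$. By (12) and (13), $\mathcal{HW}^2$ determines $u$, and hence decides satisfiability.

*Part 4: third statement.* Take a system of equations modulo 2 with three variables each, written multiplicatively. Create one index for each occurrence of a variable. The first partition has one site per equation, whose coset is its set of four solutions. The second has one site per variable, with the coset $\{\mathbf 1,-\mathbf 1\}$.

A violated equation is repaired by changing exactly one occurrence. Hence $u^*$ is the least number of violated equations. With one site per batch, $o=0$ and $L=1$, the construction has polynomial size, and (12) gives $\mathcal{HW}^2=4u^*/g^2$. By Håstad's theorem, any ratio smaller than $(1/2-\beta)/\beta$ is NP-hard to achieve, and $\beta>0$ can be taken arbitrarily small. ∎
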